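# A Short Convergence Proof for the Minimization of Tikhonov Functionals in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonesky, Kazimierski, Maass, Schöpfer, and Schuster proved that two iterations converge in norm to the minimizer of a Tikhonov functional for a bounded linear operator between Banach spaces $X$ and $Y$. We give short proofs of both theorems. For steepest descent with exact line search, where $X$ is uniformly convex and $X,Y$ are uniformly smooth, we restrict the functional to lines and pass to the limit. This reduces the theorem, for all exponents greater than one, to calculus in one variable. For the dual method, where the penalty is quadratic, $X$ is smooth and 2-convex, and $Y$ is arbitrary, convexity and the inequality defining the stepsize constant suffice.

## 1. Introduction

Let $A:X\to Y$ be a bounded linear operator between real Banach spaces and let $y\in Y$. A standard way to stabilize the equation $Ax=y$ is to minimize the Tikhonov functional

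$$\Psi(x)=\frac1r\|Ax-y\|^r+\frac{\alpha}{p}\|x\|^p,\qquad \alpha>0,\quad r,p>1. \tag{1.1}$$

Bonesky et al. [1] studied two iterations for this purpose. With $J_q^*:X^*\to X$ a duality mapping, these are the dual method, for $p=2$,

$$x_{n+1}^*=x_n^*-\mu_n\psi_n,\quad \psi_n\in\partial\Psi(x_n),\qquad x_{n+1}=J_2^*(x_{n+1}^*), \tag{1.2}$$

and the steepest descent method with exact line search,

$$x_{n+1}=x_n-\mu_nJ_q^*(\nabla\Psi(x_n)). \tag{1.3}$$

They proved strong convergence of (1.2), with suitable stepsizes, when $X$ is smooth and 2-convex [1, Theorem 3.2]. For (1.3) they assumed that $X$ is uniformly convex and that $X,Y$ are uniformly smooth [1, Theorem 4.1 and Appendix]. The latter proof constructs auxiliary stepsizes from the inequalities of Xu and Roach [2]. It comes in two versions, one for $r,p\le2$ with $r$-smooth $Y$ and $p$-smooth $X$, and one for $r,p\ge2$. Convergence rates for related methods under hypotheses of power type were obtained by Bredies [3] and Kazimierski [4]; see also the monograph [5].

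The shortest earlier route to the theorem on (1.3) that we know goes through general convex optimization. Temlyakov [6, Section 5] showed that the values of a uniformly smooth convex function tend to the infimum under a class of line search methods containing (1.3). For a uniformly convex function, minimizing sequences converge in norm. Xu [7, Theorems 3.2 and 3.7] argues in the same way for the Frank–Wolfe method. To apply this to (1.1), one must first show that powers of the norm inherit uniform smoothness and uniform convexity on bounded sets from the space; see Zălinescu [8, Chapter 3]. Much of the work lies in these two transfer theorems.

Our proof keeps the classical order, values first and iterates second, but needs neither transfer theorem. We take the limit in $n$ *before* raising the norm to a power. Along a subsequence, the norms on a sequence of lines converge to one convex function of a real variable. For this function, the ordinary chain rule and the strict convexity of $t\mapsto t^p$ replace the uniform estimates. We use no auxiliary stepsizes, no continuity of the duality mappings, and no weak limits of the iterates, and all $r,p>1$ are treated together. The device is an elementary form of a known principle: uniform properties of a Banach space become pointwise properties of its ultrapowers (see, e.g., Talponen [9]). No result on ultrapowers is used.

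For (1.2) the gain is more modest. We keep the recursion of [1], which is of the kind familiar from mirror descent [10], and shorten its derivation and its analysis.

Section 2 collects the tools, and Sections 3 and 4 treat the two methods. The whole convergence argument for steepest descent consists of Lemma 2.1 and the proof of Theorem 4.1.

## 2. Preliminaries

All spaces are real, $X\ne\{0\}$, and $Z$ denotes a Banach space. Sections 2.1 and 2.2 recall the definitions and textbook facts needed to formulate the methods; see [11, 12].

### 2.1. Convexity and smoothness

The moduli of convexity and smoothness of $Z$ are

$$\delta_Z(\epsilon)=\inf\left\{1-\tfrac12\|u+v\|:\ \|u\|=\|v\|=1,\ \|u-v\|\ge\epsilon\right\},$$

$$\rho_Z(\tau)=\tfrac12\sup\left\{\|u+v\|+\|u-v\|-2:\ \|u\|=1,\ \|v\|\le\tau\right\}.$$

The space is *uniformly convex* if $\delta_Z>0$ on $(0,2]$, and *2-convex* if $\delta_Z(\epsilon)\ge c\epsilon^2$ for some $c>0$. It is *smooth* if its norm is Gâteaux differentiable away from zero, and *uniformly smooth* if $\rho_Z(\tau)=o(\tau)$ as $\tau\downarrow0$. Uniformly smooth spaces are smooth.

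A uniformly convex space is reflexive and strictly convex. On such a space $X$, the functional $\Psi$ is continuous, coercive, and strictly convex, so it has exactly one minimizer $x^\dagger$.

### 2.2. Duality mappings

For $s>1$ put

$$J_s(z)=\left\{\xi\in Z^*:\ \langle\xi,z\rangle=\|\xi\|\|z\|,\ \|\xi\|=\|z\|^{s-1}\right\}. \tag{2.1}$$

If $Z$ is smooth, $J_s$ is single valued and equals the Gâteaux derivative of $\frac1s\|\cdot\|^s$. If $X$ is uniformly convex, the duality mapping $J_s^*$ of $X^*$ is a single-valued map into $X$. When $X$ has both properties, (2.1) shows that $J_2$ and $J_2^*$ are inverse to each other.

We write $\psi\in\partial\Psi(x)$ if $\psi\in X^*$ and $\Psi(x+h)\ge\Psi(x)+\langle\psi,h\rangle$ for all $h\in X$.

### 2.3. Limits along lines

Let $(u_n)$ and $(v_n)$ be bounded sequences in $Z$. The functions $t\mapsto\|u_n+tv_n\|$ are bounded at zero and have a common Lipschitz constant. A diagonal selection over rational $t$ therefore gives a subsequence along which

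$$\nu(t)=\lim_n\|u_n+tv_n\| \tag{2.2}$$

exists for every $t\in\mathbb R$. The function $\nu$ is convex and Lipschitz.

**Lemma 2.1.** *Let $\nu$ be as in (2.2) and let $s>1$.*

(1) *If $Z$ is uniformly smooth, then $\nu^s$ is differentiable at $0$.*

(2) *If $Z$ is uniformly convex and $\|v_n\|\ge\epsilon>0$ for all $n$, then $2\nu(0)^s<\nu(1)^s+\nu(-1)^s$.*

*Proof.* (1) If $\nu(0)=0$, then $\nu(t)^s=O(|t|^s)$ and the derivative is zero. Otherwise $\|v_n\|\le C\|u_n\|$ for some $C>0$ and all large $n$. Applying the definition of $\rho_Z$ to $u_n/\|u_n\|$ and $tv_n/\|u_n\|$ and letting $n\to\infty$, we get

$$0\le\nu(t)+\nu(-t)-2\nu(0)\le2\nu(0)\rho_Z(Ct)=o(t)\qquad(t\downarrow0).$$

Hence the two one-sided derivatives of the convex function $\nu$ agree at $0$, and the chain rule applies.

(2) We have $\nu(0)\le\frac12(\nu(1)+\nu(-1))$. If $\nu(1)\neq\nu(-1)$, the claim follows because $t\mapsto t^s$ is increasing and strictly convex on $[0,\infty)$.

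If $\nu(1)=\nu(-1)=a$, then $a\ge\epsilon$ by the triangle inequality. The unit vectors $(u_n\pm v_n)/\|u_n\pm v_n\|$ differ from $(u_n\pm v_n)/a$ by null sequences. So their distance is eventually at least $\epsilon/a$, and the norm of their midpoint tends to $\nu(0)/a$. Thus $\nu(0)/a\le1-\delta_Z(\epsilon/a)<1$. $\square$

### 2.4. Bregman distances

This subsection is needed only for the dual method. Let $X$ be smooth and 2-convex. The stepsizes in [1] are defined in terms of a constant $G>0$, called $G_2$ there, such that

$$\frac12\|\xi-\eta\|^2\le\frac12\|\xi\|^2-\langle\eta,J_2^*(\xi)\rangle+\frac G2\|\eta\|^2\qquad(\xi,\eta\in X^*). \tag{2.3}$$

We fix any such constant. Its existence is well known [2], and the appendix contains a direct proof.

The Bregman distance is

$$\Delta_2(x,z)=\frac12\|x\|^2-\langle J_2(x),z\rangle+\frac12\|z\|^2\ \ge\ \frac12(\|x\|-\|z\|)^2.$$

Take $\xi=J_2(x)$ in (2.3) and add $\frac12\|z\|^2-\langle\xi-\eta,z\rangle$ to both sides. This gives

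$$0\le\Delta_2\big(J_2^*(J_2(x)-\eta),z\big)\le\Delta_2(x,z)-\langle\eta,x-z\rangle+\frac G2\|\eta\|^2. \tag{2.4}$$

In particular, the choice $\eta=J_2(x-z)/G$ yields

$$\|x-z\|^2\le2G\,\Delta_2(x,z). \tag{2.5}$$

## 3. The dual method

Let $X$ be smooth and 2-convex, let $Y$ be any Banach space, and take $p=2$ and $r>1$ in (1.1). We consider (1.2) with $x_0^*=J_2(x_0)$ and write $\Delta_n=\Delta_2(x_n,x^\dagger)$. The method runs in stages, each with a constant stepsize. We first estimate one step and then one stage, and we state the resulting theorem at the end.

(i) Let $\psi\in\partial\Psi(x)$, put $h=x^\dagger-x$, and let $F(x)=\frac1r\|Ax-y\|^r$. Since $F$ is convex, for $0<t\le1$ we have

$$\langle\psi,h\rangle\le\frac{\Psi(x+th)-\Psi(x)}{t}\le F(x^\dagger)-F(x)+\alpha\,\frac{\|x+th\|^2-\|x\|^2}{2t}.$$

As $t\downarrow0$, the right-hand side tends to

$$F(x^\dagger)-F(x)+\alpha\langle J_2(x),h\rangle=\Psi(x^\dagger)-\Psi(x)-\alpha\Delta_2(x,x^\dagger)\le-\alpha\Delta_2(x,x^\dagger).$$

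Therefore (2.4), with $x=x_n$, $z=x^\dagger$, and $\eta=\mu_n\psi_n$, gives for $\mu_n>0$

$$\Delta_{n+1}\le\Delta_n-\alpha\mu_n\Delta_n+\frac G2\mu_n^2\|\psi_n\|^2. \tag{3.1}$$

(ii) Suppose that a stage starts at a point with $\Delta_2(x,x^\dagger)\le\varepsilon_k$ and has the target $\varepsilon_{k+1}\in(0,\varepsilon_k]$. The parameters of [1] are

$$
\begin{gathered}
P=\sup\left\{\|\psi\|^2:\ \psi\in\partial\Psi(x),\ \Delta_2(x,x^\dagger)\le\varepsilon_k\right\},\\
D=\frac{\alpha^2}{2GP},\qquad \theta=\frac{-1+\sqrt{1+4D\varepsilon_{k+1}}}{2D},\qquad \mu=\frac{\alpha\theta}{GP},
\end{gathered} \tag{3.2}
$$

so that $\theta+D\theta^2=\varepsilon_{k+1}$.

These numbers are well defined. The points $x$ admitted in (3.2) form a bounded set by (2.5), and $\|\psi\|\le\sup_{\|u\|\le1}\Psi(x+u)$, so $P<\infty$. On a line containing $0$ and $x^\dagger$ we have $\Delta_2(x,x^\dagger)=\frac12\|x-x^\dagger\|^2$, so some $x\ne x^\dagger$ is admitted. There $\partial\Psi(x)$ is nonempty and does not contain zero, so $P>0$.

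If $\Delta_n\le\varepsilon_k$ and $\mu_n=\mu$, then (3.1) yields

$$\Delta_{n+1}\le\Delta_n-2D\theta\Delta_n+D\theta^2\le\max\left\{\Delta_n-D\theta^2,\ \varepsilon_{k+1}\right\}.$$

The first entry of the maximum covers the case $\Delta_n\ge\theta$, and the second covers $\Delta_n<\theta$. By induction, after $j$ steps of the stage the Bregman distance is at most

$$\max\left\{\varepsilon_k-jD\theta^2,\ \varepsilon_{k+1}\right\}.$$

So it never exceeds $\varepsilon_k$ during the stage, and it is at most $\varepsilon_{k+1}$ once $jD\theta^2\ge\varepsilon_k-\varepsilon_{k+1}$. The next stage can then begin. By (2.5), every iterate of stage $k$ satisfies $\|x_n-x^\dagger\|^2\le2G\varepsilon_k$. We have thus obtained [1, Theorem 3.2].

**Theorem 3.1.** *Let $X$ be smooth and 2-convex, let $Y$ be a Banach space, and let $p=2$, $r>1$. Generate $(x_n)$ as follows.*

(S$_0$) *Pick $x_0\in X$ and a decreasing null sequence of positive numbers $\varepsilon_k$ with $\Delta_2(x_0,x^\dagger)<\varepsilon_1$. Put $x_0^*=J_2(x_0)$ and $k=1$.*

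(S$_1$) *Determine $P,D,\theta,\mu$ from (3.2).*

(S$_2$) *Perform $N$ steps of (1.2) with stepsize $\mu$ and arbitrary subgradients, where $N$ is any integer greater than $(\varepsilon_k-\varepsilon_{k+1})/(D\theta^2)$.*

(S$_3$) *Increase $k$ by one and return to* (S$_1$).

*Then $\|x_n-x^\dagger\|\to0$.*

**Remark 3.2.** The bound on $N$ equals the one in [1, (3.32)], because $D\theta^2=\varepsilon_{k+1}-\theta$. Inequality (3.1) is [1, (3.12)]. The derivation above avoids the sum and chain rules for subdifferentials, and (2.5) replaces the second Xu–Roach inequality used in [1].

## 4. Steepest descent method

Now let $X$ be uniformly convex and let $X$ and $Y$ be uniformly smooth. Then $\Psi$ is convex and Gâteaux differentiable, so $\nabla\Psi(x)\in\partial\Psi(x)$, and the gradient vanishes exactly at $x^\dagger$. By coercivity, $\Psi$ attains its minimum on every line. Let $q$ be the exponent conjugate to $p$.

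**Theorem 4.1.** *Let $X$ be uniformly convex and uniformly smooth, let $Y$ be uniformly smooth, and let $r,p>1$. Generate $(x_n)$ as follows.*

(S$_0$) *Pick any $x_0\in X$ and put $n=0$.*

(S$_1$) *Let $g_n=\nabla\Psi(x_n)$. Stop if $g_n=0$. Otherwise let $\mu_n$ minimize $\mu\mapsto\Psi(x_n-\mu J_q^*(g_n))$ over $\mathbb R$.*

(S$_2$) *Put $x_{n+1}=x_n-\mu_nJ_q^*(g_n)$, increase $n$ by one, and return to* (S$_1$).

*Then either the method stops at $x^\dagger$, or $\|x_n-x^\dagger\|\to0$.*

**Remark 4.2.** This contains both [1, Theorem 4.1] and its extension in the appendix of [1].

*Proof of Theorem 4.1.* Assume that the method does not stop, and put $m=\Psi(x^\dagger)$. The values $\Psi(x_n)$ decrease to a limit $L\ge m$. In particular, $(x_n)$ is bounded.

We first show that $L=m$. Let $d_n$ be the positive multiple of $J_q^*(g_n)$ with $\|d_n\|=\|x_n-x^\dagger\|$. By (2.1) and convexity,

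$$\langle g_n,d_n\rangle=\|g_n\|\,\|x_n-x^\dagger\|\ge\langle g_n,x_n-x^\dagger\rangle\ge\Psi(x_n)-m\ge L-m.$$

The line search and convexity now give, respectively,

$$\Psi(x_n+td_n)\ge L\quad(t\in\mathbb R),\qquad \Psi(x_n+td_n)\ge L+t(L-m)\quad(t\ge0). \tag{4.1}$$

Choose a subsequence along which (2.2) exists both for the pair $(x_n,d_n)$ in $X$ and for the pair $(Ax_n-y,Ad_n)$ in $Y$. Along it, $f(t)=\lim_n\Psi(x_n+td_n)$ exists for every $t$, and $f(0)=L$. By Lemma 2.1(1), $f$ is differentiable at $0$. The first inequality in (4.1) gives $f'(0)=0$, and the second gives $f'(0)\ge L-m$. Hence $L=m$.

Next put $u_n=\frac12(x_n+x^\dagger)$ and $v_n=\frac12(x_n-x^\dagger)$. Since $\Psi(u_n)\ge m$ and the first term of $\Psi$ is convex,

$$
\begin{aligned}
\Psi(x_n)-m&\ge\Psi(x_n)+\Psi(x^\dagger)-2\Psi(u_n)\\
&\ge\frac\alpha p\left(\|u_n+v_n\|^p+\|u_n-v_n\|^p-2\|u_n\|^p\right).
\end{aligned}
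$$

The left-hand side tends to zero. If $\|v_n\|\ge\epsilon>0$ along a subsequence, then by Lemma 2.1(2) the last expression has a positive limit along a further subsequence, which is impossible. Therefore $v_n\to0$. $\square$

## 5. Conclusions

Both convergence theorems of [1] have short proofs from the definitions of the moduli of convexity and smoothness. For steepest descent, the two geometric hypotheses play separate roles. Uniform smoothness makes the limit of $\Psi$ along the search lines differentiable at the origin, which forces the values down to the minimum. Uniform convexity makes the midpoint inequality strict in the limit, which forces the iterates to the minimizer. This compactness argument gives no rate of convergence, and none is asserted in [1, Theorem 4.1]. For the dual method in a smooth 2-convex space, the single inequality (2.4) controls both the progress of a step and the distance in norm.

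## Appendix

### The stepsize constant in 2-convex spaces

Suppose that $\delta_X(\epsilon)\ge c\epsilon^2$. We verify (2.3) with $G=2+1/(4c)$. The first step is the usual proof of one half of Lindenstrauss's duality formula [11].

The case $\xi=0$ is trivial, so let $a=\|\xi\|>0$. For unit vectors $u,v\in X$ and $e=\|u-v\|$,

$$\langle\xi+\eta,u\rangle+\langle\xi-\eta,v\rangle\le a\|u+v\|+e\|\eta\|\le2a-2ace^2+e\|\eta\|\le2a+\frac{\|\eta\|^2}{8ac}.$$

Put $b_\pm=\|\xi\pm\eta\|-a$. Taking the supremum over $u$ and $v$ gives $b_++b_-\le\|\eta\|^2/(8ac)$. Since also $|b_\pm|\le\|\eta\|$,

$$\|\xi+\eta\|^2+\|\xi-\eta\|^2=2a^2+2a(b_++b_-)+b_+^2+b_-^2\le2a^2+G\|\eta\|^2. \tag{A.1}$$

On the other hand,

$$\|\xi+\eta\|^2\ge2\langle\xi+\eta,J_2^*(\xi)\rangle-a^2=a^2+2\langle\eta,J_2^*(\xi)\rangle. \tag{A.2}$$

Subtracting (A.2) from (A.1) and dividing by two gives (2.3). $\square$
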